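\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[subsection]
\numberwithin{equation}{section}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\length}{length}

\begin{document}
\title{On the exact value of the transport dimension}
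\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 49Q22, 28A80; Secondary 28A75, 28A78}
\keywords{ramified optimal transportation, transport dimension, irrigable
measure, rectifiable curve, self-similar measure, dimensional distance}

\begin{abstract}
In this article, we determine the transport dimension of every probability
measure on $\R^m$. Xia and Vershynina defined this dimension through classes
$\cD_\alpha$, $-\infty<\alpha<1$, and placed it between dimensions of
Hausdorff and Minkowski type. We give a necessary and sufficient condition
for membership in $\cD_\alpha$ at every exponent. For positive $\alpha$ it is
the finiteness of an energy built from the masses of balls. For $\alpha\le0$
it is the vanishing of a content built from coverings of the support by
curves, and the masses of balls no longer determine the answer. We compute the
transport dimension of self-similar measures under the open set condition, and
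find that it may exceed the Minkowski dimension. Moreover, we determine the
dimensional distance between any two probability measures. For compactly
supported measures on the line, it is the Hausdorff dimension of the support
of their difference.
\end{abstract}

\maketitle

\section{Introduction}

In ramified optimal transportation, carrying a mass $w$ over a distance $l$
costs $w^\alpha l$, where $\alpha<1$. Shared routes are therefore cheaper than
separate ones, and efficient networks branch. As $\alpha$ decreases, thin
branches become more expensive and fewer measures can be supplied from a
single point. The basic question is which measures can be supplied at a given
$\alpha$.

In \cite{DS}, Devillanova and Solimini studied this question for
$0\le\alpha<1$, and bounded the critical value of $\frac1{1-\alpha}$ by the
Hausdorff and Minkowski dimensions of the measure, both truncated at $1$. To
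reach dimensions below $1$, Xia and Vershynina \cite{XV} admitted negative
exponents. They introduced classes $\cD_\alpha$ of probability measures (see
Definition \ref{def:adm}) and the transport dimension
\[
\dim_T(\mu)=\inf_{\alpha<1}\Big\{\frac1{1-\alpha}:\mu\in\cD_\alpha\Big\}.
\]
Their main theorem states that
\begin{equation}\label{eq:XV}
\dim_H(\mu)\le\dim_T(\mu)\le\max\{\dim_M(\mu),1\}
\quad\text{and}\quad \dim_T(\mu)\le\dim_U(\mu),
\end{equation}
where $\dim_U$ is a variant of the Minkowski dimension $\dim_M$ which requires
the mass to be evenly spread. Xia extended these bounds to geodesic metric
spaces in \cite{Xmetric}.

In this article, we replace (\ref{eq:XV}) by an equality, and we do so by
describing each class $\cD_\alpha$ exactly. Call a compact connected set
$\Gamma$ of finite length $|\Gamma|$ a curve, and let $\theta_\mu(y,r)$ be the
largest mass of a curve through $y$ of length at most $r$. We show in Theorem
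\ref{thm:main} that a probability measure $\mu$ on $\R^m$ belongs to
$\cD_\alpha$ if and only if
\begin{align*}
\int\!\!\int_0^{1+|x|}\mu(B(x,r))^{\alpha-1}\,dr\,d\mu(x)&<\infty
&&\text{when }0<\alpha<1,\\
\inf\sum_i\mu(\Gamma_i)^\alpha|\Gamma_i|&=0&&\text{when }-1<\alpha\le0,\\
\inf\sum_i\int_0^{|\Gamma_i|}\theta_\mu(y_i,r)^\alpha\,dr&=0
&&\text{when }\alpha\le-1.
\end{align*}
The infima are over finite coverings of the support of $\mu$ by curves
$\Gamma_i$, and over points $y_i\in\Gamma_i$. No assumption is made on $\mu$,
and critical exponents are included. The first criterion fails at $\alpha=0$
and the second fails at $\alpha=-1$. Curves cannot be avoided: Example
\ref{ex:two} gives two planar measures whose balls of equal radii have
comparable masses, and whose transport dimensions are $\frac12$ and $1$.

For a self-similar measure with weights $p_i$ and ratios $r_i$ satisfying the
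open set condition, we obtain
\[
\dim_T(\mu)=\frac1{1-\alpha_*},\qquad\text{where}\quad
\sum_i p_i^{\alpha_*}r_i=1 .
\]
In particular, every biased Bernoulli measure on the Cantor set has
$\dim_T(\mu)>\dim_M(\mu)$. So the maximum with $1$ in (\ref{eq:XV}) cannot be
dropped.

Moreover, we compute the dimensional distance $D(\mu,\nu)$ of \cite{XV} for
all pairs of probability measures. For an atomic measure $\ba$, the distance
$D(\mu,\ba)$ does satisfy the untruncated bounds
$\dim_H(\mu)\le D(\mu,\ba)\le\dim_M(\mu)$. The identity
$D(\mu,\ba)=\dim_T(\mu)$ stated in \cite{XV} holds when $\dim_T(\mu)>1$, but
it fails for the biased Cantor measures.

For positive $\alpha$, the closest earlier work is the following. The paper
\cite{DS} also relates irrigability to resolution dimensions, which measure
the rate of approximation by atomic measures. Kesseb\"ohmer, Niemann and Zhu
\cite{KNZ} express such rates, for compactly supported measures, through the
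$L^q$-spectrum. Thus, for a compactly supported measure of dimension greater
than $1$, the value of the critical exponent should be regarded as essentially
known. What we add in that range is a criterion at each fixed exponent, for
arbitrary supports. The main contribution is the range $\alpha<0$, where we
know of no earlier general result beyond those of \cite{XV,Xmetric}. For
background see \cite{X03,MSM,BCM} and the recent survey \cite{Xsurvey};
irrigability in a weighted model is studied in \cite{Sun}. Ideas borrowed from
other subjects are credited where they are used.

\textbf{Organization of the paper.} Section 2 fixes the definitions and proves
two lower bounds for the cost of a transport path, one for each sign of
$\alpha$. In section 3 we match these bounds by constructions, deduce the main
theorem, and work out examples. Section 4 treats the dimensional distance.

\section{The cost of transport paths for $\alpha\in(-\infty,1)$}

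\subsection{Transport paths and admissible sequences}

All measures are finite Borel measures on $\R^m$, and $B(x,r)$ is the closed
ball. A measure is \emph{atomic} if its support is finite. We use the
conventions $\inf\emptyset=\infty$, $0\cdot\infty=0$, $0^0=1$, and
$0^\alpha=\infty$ for $\alpha<0$.

\begin{definition}
Let $\ba,\bb$ be atomic measures of the same mass. A \textbf{transport path}
$G\in Path(\ba,\bb)$ is a finite directed graph without directed cycles, with
vertices placed in $\R^m$, straight edges $e$ from $e^-$ to $e^+$, and weights
$w(e)>0$. Every atom of $\ba$ and every atom of $\bb$ is attached to a vertex
at its location. At each vertex, outgoing weight minus incoming weight must
equal the attached mass of $\ba$ minus the attached mass of $\bb$. The cost of
$G$ is
\[
\M_\alpha(G)=\sum_e w(e)^\alpha\length(e).
\]
\end{definition}

Following the convention of \cite[section 2.2]{XV}, different vertices may
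occupy the same point. For $\alpha\ge0$ directed cycles are allowed in
\cite{XV}; this makes no difference, as removing them does not raise the cost.

Let $G\in Path(\Lambda\delta_p,\bb)$. Like any acyclic flow, $G$ splits into
finitely many directed \emph{routes} $\gamma_j$, starting at the source and
ending at points $z_j$, with masses $c_j>0$ such that
\begin{equation}\label{eq:routes}
\bb=\sum_jc_j\delta_{z_j},\qquad w(e)=\sum_{j:\,e\in\gamma_j}c_j .
\end{equation}
In particular $w(e)\le\Lambda$. We discard unused vertices, so that all of $G$
can be reached from the source.

\begin{definition}[\cite{XV}]\label{def:adm}
A sequence $\ba_k=\sum_i m_i^{(k)}\delta_{x_i^{(k)}}$ of atomic probability
measures is a \textbf{$d_\alpha$-admissible Cauchy sequence} if the following
holds for every $\epsilon>0$ and some $N=N(\epsilon)$. Whenever $n>k\ge N$,
one can write $\ba_n=\sum_i\ba_{n,i}^{(k)}$ with disjointly supported summands,
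and find
\[
G_{n,i}^k\in Path\big(m_i^{(k)}\delta_{x_i^{(k)}},\ba_{n,i}^{(k)}\big)
\quad\text{with}\quad\sum_i\M_\alpha(G_{n,i}^k)\le\epsilon .
\]
Such a sequence is Cauchy for the Monge distance, and so it converges weakly
to a probability measure. The set of these limits is $\cD_\alpha$.
\end{definition}

Since all weights are at most $1$, we have $\cD_\beta\subseteq\cD_\alpha$ for
$\beta\le\alpha$. Both of our constructions will end with the next lemma.

\begin{lemma}\label{lem:tree}
Let $V_1,V_2,\dots$ be finite sets. Suppose each $v\in V_k$ has a mass
$m_v>0$ and a position $x_v$, and that $\sum_{v\in V_k}m_v\delta_{x_v}$ are
probability measures converging weakly to $\mu$. Suppose each element of
$V_{k+1}$ has one parent in $V_k$, and $m_v$ is the total mass of the children
of $v$. For each $v$ let $G_v$ be a finite tree rooted at $x_v$, with one leaf
at $x_u$ for each child $u$, in which every edge is weighted by the mass of
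the leaves beyond it. If $\sum_k\sum_{v\in V_k}\M_\alpha(G_v)<\infty$, then
$\mu\in\cD_\alpha$.
\end{lemma}

\begin{proof}
Identify the leaf of $G_v$ belonging to $u$ with the root of $G_u$. This gives
a countable forest of finite cost whose vertices have finite degree. Move the
vertices to pairwise distinct points, by amounts so small that the cost stays
finite and that $x_v$ moves by at most $1/k$ for $v\in V_k$. The weak limit is
unchanged. The part of the forest between $V_k$ and $V_n$ now provides the
partition and the paths in Definition \ref{def:adm}. Its cost is bounded by a
tail of a convergent series.
\end{proof}

The paths produced here have distinct vertices. Hence our results also hold if
vertices are required to be distinct points, as in \cite{Xmetric}.

\subsection{A lower bound for a positive $\alpha$}

As in the Lagrangian models \cite{MSM,BCM}, we share the cost of an edge among
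the routes that use it. We do not share it evenly: a route is charged more if
it ends nearby.

\begin{lemma}\label{lem:pos}
Let $0<\alpha<1$, $G\in Path(\Lambda\delta_p,\bb)$ and $0\le\bb'\le\bb$. Then
\[
\int\!\!\int_0^{2|x-p|}\bb'(B(x,r))^{\alpha-1}\,dr\,d\bb'(x)
\le\frac2\alpha\,\M_\alpha(G).
\]
\end{lemma}

\begin{proof}
Decrease the masses $c_j$ in (\ref{eq:routes}) so that
$\bb'=\sum_jc_j\delta_{z_j}$, and drop the routes of mass zero. Fix a point $y$
on an edge $e$. List the routes through $e$ as $j_1,j_2,\dots$ in order of
increasing $|z_j-y|$, and put $t_0=0$, $t_i=c_{j_1}+\dots+c_{j_i}$. The ball
$B(z_{j_i},2|z_{j_i}-y|)$ contains $z_{j_1},\dots,z_{j_i}$, so its
$\bb'$-mass is at least $t_i$. Therefore
\[
\sum_{j:\,e\in\gamma_j}c_j\,\bb'\big(B(z_j,2|z_j-y|)\big)^{\alpha-1}
\le\sum_i(t_i-t_{i-1})t_i^{\alpha-1}\le\frac{w(e)^\alpha}{\alpha}.
\]
Integrate over $y\in e$ and sum over $e$. The route $\gamma_j$ has length at
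least $|z_j-p|$, and its point $y$ at arc length $t$ from the end satisfies
$|z_j-y|\le t$. Hence
\[
\sum_jc_j\int_0^{|z_j-p|}\bb'(B(z_j,2t))^{\alpha-1}\,dt
\le\frac1\alpha\M_\alpha(G),
\]
and we substitute $r=2t$.
\end{proof}

\subsection{A lower bound when $\alpha\le0$}

A \emph{curve} is a nonempty compact connected set $\Gamma\subset\R^m$ with
$|\Gamma|:=\cH^1(\Gamma)<\infty$. Single points are curves. We use three
classical facts; see \cite[Lemma 2.11, Theorems 4.4 and 2.9]{AO}, together with
Blaschke's selection theorem.
\begin{enumerate}
\item[(C1)] $\diam\Gamma\le|\Gamma|$.
\item[(C2)] $\Gamma$ is the image of a closed path of length $2|\Gamma|$.
\item[(C3)] Curves $\Gamma_n$ of bounded length in a bounded set have a
subsequence converging in the Hausdorff distance to a curve $\Gamma$, and
$|\Gamma|\le\liminf|\Gamma_n|$ along this subsequence.
\end{enumerate}

\begin{definition}
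For a measure $\mu$, a point $y$ and $r\ge0$, let
\[
\theta_\mu(y,r)=\sup\{\mu(\Gamma):\Gamma\text{ is a curve},\ y\in\Gamma,\
|\Gamma|\le r\}.
\]
\end{definition}

This is nondecreasing in $r$ and in $\mu$, and
$\theta_\mu(y,r)\le\mu(B(y,r))$. If $\mu_n\to\mu$ weakly and compact sets $F_n$
converge to $F$ in the Hausdorff distance, then
\begin{equation}\label{eq:usc}
\limsup\mu_n(F_n)\le\mu(F),
\end{equation}
because $F_n$ eventually lies in any closed neighborhood of $F$. By (C3) it
follows that the supremum defining $\theta_\mu$ is attained, and that
\begin{equation}\label{eq:usctheta}
\limsup\theta_{\mu_n}(y_n,r)\le\theta_\mu(y,r)\quad\text{whenever }y_n\to y.
\end{equation}

The proof of the next lemma uses the familiar device of following the heavier
branch, with branches measured by their total length.

\begin{lemma}\label{lem:neg}
Let $\alpha\le0$ and $G\in Path(\Lambda\delta_p,\bb)$, and let $L$ be the sum
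of the lengths of the edges of $G$. Then $G$ has a vertex $y$ such that
\[
\int_0^L\theta_\bb(y,r)^\alpha\,dr\le2\,\M_\alpha(G).
\]
\end{lemma}

\begin{proof}
After inserting edges of length zero, we may assume that at most two edges
leave each vertex. We regard $G$ as an abstract graph carrying its length
measure, so that overlapping edges are counted separately. For a vertex $v$,
let $R(v)$ be the subgraph reachable from $v$, and let $L(v)$ be its length.
At the source, $L(v)=L$.

Walk from the source, always choosing an outgoing edge $e$ which maximizes
$\length(e)+L(e^+)$. Each chosen edge satisfies
\[
\length(e)+L(e^+)\ge\tfrac12L(e^-).
\]
As $G$ is acyclic, the walk stops at a vertex $y$ with $L(y)=0$.

Let $0<r<L$, and let $e$ be the first edge of the walk with $L(e^+)\le r$. Then
$L(e^-)>r$, and $e$ is not an edge of $R(e^+)$. So by adding a terminal segment
of $e$ to $R(e^+)$ we get a connected part $R_r$ of $G$, containing $y$, with
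length between $r/2$ and $r$. Its image in $\R^m$ has $\bb$-mass at most
$\theta_\bb(y,r)$. Every route through $e$ or through an edge of $R(e^+)$ ends
in $R(e^+)$. By (\ref{eq:routes}), $w\le\theta_\bb(y,r)$ on $R_r$.

Thus, for every $r\in(0,L)$, we have $w^\alpha\ge\theta_\bb(y,r)^\alpha$ on a
set of length at least $r/2$. The nonincreasing rearrangement of $w^\alpha$ is
therefore at least $\theta_\bb(y,2t)^\alpha$ at almost every $t\in(0,L/2)$.
Integration in $t$ gives the lemma.
\end{proof}

\section{Transport dimension of measures}

In this section we characterize $\cD_\alpha$, first for positive $\alpha$ and
then for $\alpha\le0$, and we draw the consequences for $\dim_T$.

\subsection{Measures of finite energy}

\begin{definition}
For $\alpha<1$, the \textbf{energy} of a measure $\mu$ is
\[
W_\alpha(\mu)=\int\!\!\int_0^{1+|x|}\mu(B(x,r))^{\alpha-1}\,dr\,d\mu(x).
\]
\end{definition}

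It has the form of a Wolff energy \cite{HW}, with a negative power of the mass.
Directly from the definition, for $c>0$,
\begin{equation}\label{eq:sub}
W_\alpha(c\mu)=c^\alpha W_\alpha(\mu),\qquad
W_\alpha(\mu+\nu)\le W_\alpha(\mu)+W_\alpha(\nu).
\end{equation}

\begin{proposition}\label{prop:nec}
If $0<\alpha<1$, $\mu\in\cD_\alpha$ and $0\le\xi\le\mu$, then
$W_\alpha(\xi)<\infty$.
\end{proposition}

\begin{proof}
Let $\ba_n\to\mu$ be admissible, and fix $p\in\R^m$. Join $p$ to the atoms of
$\ba_N$, where $N=N(1)$, and continue along the paths $G_{n,i}^N$. This gives
paths from $\delta_p$ to $\ba_n$, $n>N$, of bounded cost.

By Skorokhod's representation theorem, there are random variables $X_n\to X$
almost surely on a probability space $(\Omega,P)$, with laws $\ba_n$ and $\mu$.
Put $P'=\frac{d\xi}{d\mu}(X)\,P$ and $\bb_n=(X_n)_\#P'$. Then $\bb_n\le\ba_n$,
and $\bb_n\to X_\#P'=\xi$ weakly. Apply Lemma \ref{lem:pos} to $\bb_n$, and
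write its left side as an integral over $\Omega\times(0,\infty)$. By
(\ref{eq:usc}) and Fatou's lemma,
\[
\int\!\!\int_0^{2|x-p|}\xi(B(x,r))^{\alpha-1}\,dr\,d\xi(x)<\infty .
\]
Use this for a unit vector $p$ and for $-p$. Since
$2\max\{|x-p|,|x+p|\}\ge1+|x|$, the result follows.
\end{proof}

For the converse we gather the mass into clusters whose guaranteed sizes grow
geometrically. This idea comes from approximation algorithms for network design
\cite{GMM,KM}. It suits negative exponents as well, because it never creates a
light cluster.

For a probability measure $\nu$, a number $0<t<1$ and a Borel map
$f:\R^m\to\R^m$, put
\begin{gather*}
\rho_\nu(x,t)=\min\{r\ge0:\nu(B(x,r))\ge t\},\\
R_\nu(t)=\int\rho_\nu(x,t)\,d\nu(x),\qquad
E_\nu(f)=\int|f(x)-x|\,d\nu(x).
\end{gather*}
The function $\rho_\nu(\cdot,t)$ is $1$-Lipschitz. We call $f$ a
\emph{$t$-clustering} of $\nu$ if it has finitely many values, each taken on a
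set of $\nu$-measure at least $t$.

\begin{lemma}\label{lem:cluster}
\begin{enumerate}
\item For every $\eta>0$ there is a $t$-clustering $f$ of $\nu$ with
$E_\nu(f)\le6R_\nu(t)+\eta$.
\item If $\mu$ is a probability measure, $g$ is a Borel map and $t<\frac12$,
then $R_{g_\#\mu}(t)\le3E_\mu(g)+18R_\mu(2t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Put $r(x)=\rho_\nu(x,t)+\eta/6$ and $B_x=B(x,2r(x))$. We select points
$x_1,x_2,\dots$ in turn. At step $j$, call $x$ \emph{free} if $B_x$ misses
$B_{x_1},\dots,B_{x_{j-1}}$, and select a free $x_j$ with $r(x_j)\le2r(x)$ for
all free $x$. The selected balls are disjoint and have mass at least $t$, so
after finitely many steps no point is free.

For any $x$, let $j(x)$ be the least $j$ for which $B_x$ meets $B_{x_j}$. Then
$x$ was free at step $j(x)$, and so $|x-x_{j(x)}|\le6r(x)$. Define $f=x_j$ on
$B(x_j,r(x_j))$, and $f(x)=x_{j(x)}$ outside these balls. This is a
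$t$-clustering. If $x\in B(x_j,r(x_j))$, then $r(x_j)\le2r(x)$. Otherwise
$B_x\subseteq B_{x_j}$, so $x$ would be free at step $j$, against the choice of
$x_j$. Hence $|f(x)-x|\le6r(x)$ everywhere.

(2) We may assume that the right side is finite. Let $f$ be a $2t$-clustering of
$\mu$ given by (1). For a value $c$ of $f$, let $u_c$ be the $\mu$-average of
$|g-c|$ on $f^{-1}(c)$. By Markov's inequality, $g_\#\mu(B(c,2u_c))\ge t$. Thus
$\rho_{g_\#\mu}(g(x),t)\le|g(x)-c|+2u_c$ on $f^{-1}(c)$. Integrating,
\[
R_{g_\#\mu}(t)\le3\int|g-f|\,d\mu\le3E_\mu(g)+18R_\mu(2t)+3\eta,
\]
and $\eta$ is arbitrary.
\end{proof}

\begin{theorem}\label{thm:energy}
Let $\mu$ be a probability measure and $-\infty<\alpha<1$. If
$W_\alpha(\mu)<\infty$, then $\mu\in\cD_\alpha$.
\end{theorem}

\begin{proof}
Choose $b>2$ with $A:=b^{1-\alpha}\ge38$. Put $t_k=b^{-k}$ for $k\ge1$, so that
$t_k^{\alpha-1}=A^k$. There is $c\ge1$ with $\rho_\mu(x,2t_1)\le c(1+|x|)$ for
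all $x$. Summing a geometric series, and using that $\mu(B(x,r))^{\alpha-1}$ is
nonincreasing in $r$, we get
\begin{align*}
\sum_kA^k\rho_\mu(x,2t_k)
&=\int_0^{\rho_\mu(x,2t_1)}\sum_{k:\,2t_k>\mu(B(x,r))}t_k^{\alpha-1}\,dr\\
&\le2^{2-\alpha}c\int_0^{1+|x|}\mu(B(x,r))^{\alpha-1}\,dr .
\end{align*}
Hence, with $\eta_k=108R_\mu(2t_k)+(2A)^{-k}$, the sum $S=\sum_kA^k\eta_k$ is
finite.

Fix $n$, and let $g_{n+1}$ be the identity. We define $g_k$ for
$k=n,n-1,\dots,1$, writing $\epsilon_k=E_\mu(g_k)$. By Lemma
\ref{lem:cluster}, there is a $t_k$-clustering $f_k$ of $(g_{k+1})_\#\mu$ such
that $g_k:=f_k\circ g_{k+1}$ satisfies
\[
\int|g_k-g_{k+1}|\,d\mu\le18\epsilon_{k+1}+\eta_k .
\]
Thus $\epsilon_k\le19\epsilon_{k+1}+\eta_k$ and $\epsilon_{n+1}=0$. Since
$19/A\le\frac12$, this yields
\[
\sum_{k=1}^nA^k\epsilon_k\le2S .
\]
For $k\le n$, let $V_k$ be the set of atoms of $\ba_k:=(g_k)_\#\mu$, with
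positions $x_v$ and masses $m_v\ge t_k$. The map $f_k$ assigns to each
$u\in V_{k+1}$ a parent $\hat u\in V_k$. As $m_u^\alpha\le A^{k+1}m_u$,
\begin{equation}\label{eq:forest}
\sum_{k<n}\sum_{u\in V_{k+1}}m_u^\alpha|x_u-x_{\hat u}|
\le\sum_{k<n}A^{k+1}(\epsilon_k+\epsilon_{k+1})\le2(A+1)S .
\end{equation}
Also, for every bounded $1$-Lipschitz function $\phi$,
\begin{equation}\label{eq:close}
\Big|\int\phi\,d\ba_k-\int\phi\,d\mu\Big|\le\epsilon_k\le2SA^{-k}.
\end{equation}

Now let $n\to\infty$. For fixed $k$, the set $V_k$ has at most $b^k$ elements.
Their positions are bounded independently of $n$, because
\[
t_k|x_v|\le\int|g_k|\,d\mu\le\int|x|\,d\mu+2S\le W_\alpha(\mu)+2S .
\]
Label the elements of each $V_k$. Along a diagonal subsequence, for every $k$,
the cardinality of $V_k$ and the parent map are eventually constant, while the
masses and positions converge. The limiting masses are still at least $t_k$. The
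limit satisfies (\ref{eq:close}) for all $k$, and the left side of
(\ref{eq:forest}), summed over all $k$, is at most $2(A+1)S$. We apply Lemma
\ref{lem:tree}, where $G_v$ joins $x_v$ to its children by segments.
\end{proof}

\subsection{Coverings by curves}

\begin{definition}
Let $\alpha\le0$ and let $\mu$ be a probability measure. We define
\[
\cC_\alpha(\mu)=\inf\sum_i\int_0^{|\Gamma_i|}\theta_\mu(y_i,r)^\alpha\,dr,
\qquad
\cL_\alpha(\mu)=\inf\sum_i\mu(\Gamma_i)^\alpha|\Gamma_i|,
\]
where $\{\Gamma_i\}$ runs over the finite families of curves covering
$\spt\mu$, and $y_i\in\Gamma_i$.
\end{definition}

The quantity $\cL_\alpha$ is modeled on Olsen's multifractal Hausdorff measures
\cite{Olsen}, with curves and their lengths in place of balls and their
diameters. In both definitions the curves may overlap, so the same mass may be
counted many times. The following key lemma removes the overlaps.

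\begin{lemma}\label{lem:merge}
Suppose $\cC_\alpha(\mu)<\epsilon$, and let $K=\spt\mu$. Then $K$ is covered by
a finite family $\cP$ of pairwise disjoint curves with the following property.
Each $\Sigma\in\cP$ has a point $y_\Sigma\in K\cap\Sigma$ and contains curves
$\Sigma_0=\Sigma,\Sigma_1,\Sigma_2,\dots$ through $y_\Sigma$, such that
\begin{equation}\label{eq:chain}
\sum_{\Sigma\in\cP}\sum_{j\ge0}\mu(\Sigma_{j+1})^\alpha|\Sigma_j|\le7\epsilon .
\end{equation}
In particular $\mu(\Sigma)>0$, $|\Sigma_j|\to0$ as $j\to\infty$, and
\begin{equation}\label{eq:top}
\sum_{\Sigma\in\cP}|\Sigma|\le\sum_{\Sigma\in\cP}\mu(\Sigma)^\alpha|\Sigma|
\le7\epsilon .
\end{equation}
\end{lemma}

\begin{proof}
Take a covering $(\Gamma_i,y_i)$ with $\sum_i\Phi_i<\epsilon$, where
$\ell_i=|\Gamma_i|$ and $\Phi_i=\int_0^{\ell_i}\theta_\mu(y_i,r)^\alpha dr$.
Discard the curves that miss $K$. We may assume $y_i\in K$. Indeed, if
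$\alpha=0$ or $\ell_i=0$, then $\Phi_i$ does not depend on $y_i$; otherwise
$y_i\notin K$ would make $\Phi_i$ infinite.

For $j\ge0$ choose a curve $\Gamma_{i,j}$ through $y_i$ with
\[
|\Gamma_{i,j}|\le2^{-j}\ell_i,\qquad
\mu(\Gamma_{i,j})=\theta_\mu(y_i,2^{-j}\ell_i).
\]
These curves shrink to $y_i$. So
$\hat\Gamma_i=\Gamma_i\cup\bigcup_j\Gamma_{i,j}$ is a curve, of length at most
$3\ell_i$. Let $\cP$ be the family of connected components of
$\bigcup_i\hat\Gamma_i$.

Given $\Sigma\in\cP$, choose among the indices $i$ with
$\hat\Gamma_i\subseteq\Sigma$ an index $h$ maximizing $\theta_\mu(y_i,\ell_i)$.
Set $y_\Sigma=y_h$, and $\Sigma_j=\Gamma_{h,j-1}$ for $j\ge1$. Since
$\alpha\le0$,
\[
\mu(\Sigma_1)^\alpha|\Sigma_0|
\le3\sum_{\hat\Gamma_i\subseteq\Sigma}\theta_\mu(y_i,\ell_i)^\alpha\ell_i
\le3\sum_{\hat\Gamma_i\subseteq\Sigma}\Phi_i .
\]
For $j\ge1$,
\[
\mu(\Sigma_{j+1})^\alpha|\Sigma_j|
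\le\theta_\mu(y_h,2^{-j}\ell_h)^\alpha\,2^{1-j}\ell_h
\le4\int_{2^{-j-1}\ell_h}^{2^{-j}\ell_h}\theta_\mu(y_h,r)^\alpha\,dr,
\]
and these terms add up to at most $4\Phi_h$. This proves (\ref{eq:chain}).

The set $K\cap\Sigma$ is nonempty and relatively open in $K$, so it has positive
mass. The other assertions follow from
$\mu(\Sigma_{j+1})^\alpha\ge\mu(\Sigma)^\alpha\ge1$.
\end{proof}

In the next proof the mass travels as a single load around the shorter and
shorter curves $\Sigma_j$, making deliveries on the way. Read backwards, this is
the concatenation of tours of doubling lengths used by Blum et al.\
\cite{Blum} for the minimum latency problem.

\begin{theorem}\label{thm:content}
Let $\mu$ be a probability measure and $\alpha\le0$. Then $\mu\in\cD_\alpha$ if
and only if $\cC_\alpha(\mu)=0$.
\end{theorem}

\begin{proof}
\emph{Necessity.} Let $\ba_n\to\mu$ be admissible, let $\epsilon>0$, and fix
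$k=N(\epsilon)$. For $n>k$, let $\Gamma_{n,i}$ be the image of $G_{n,i}^k$ in
$\R^m$, and let $L_{n,i}$ be the sum of the lengths of its edges. Then
$\Gamma_{n,i}$ is a curve through $x_i^{(k)}$, and
$|\Gamma_{n,i}|\le L_{n,i}\le\epsilon$ because $w^\alpha\ge1$. Since
$\ba_{n,i}^{(k)}\le\ba_n$, Lemma \ref{lem:neg} gives points
$y_{n,i}\in\Gamma_{n,i}$ with
\[
\sum_i\int_0^{L_{n,i}}\theta_{\ba_n}(y_{n,i},r)^\alpha\,dr\le2\epsilon .
\]
The index $i$ runs over a fixed finite set. By (C3), along a subsequence we have
$\Gamma_{n,i}\to\Gamma_i$, $y_{n,i}\to y_i\in\Gamma_i$ and
$L_{n,i}\to L_i\ge|\Gamma_i|$ for all $i$. By (\ref{eq:usc}) the closed set
$\bigcup_i\Gamma_i$ has full $\mu$-measure, so it contains $\spt\mu$. By
(\ref{eq:usctheta}) and Fatou's lemma,
$\sum_i\int_0^{L_i}\theta_\mu(y_i,r)^\alpha dr\le2\epsilon$. Hence
$\cC_\alpha(\mu)\le2\epsilon$.

\emph{Sufficiency.} Let $K=\spt\mu$. Apply Lemma \ref{lem:merge} successively
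with numbers $\epsilon_k$ to get families $\cP_k$. We require that
$7\epsilon_k\le2^{-k}$, and that $7\epsilon_{k+1}$ is less than the distance
between any two members of $\cP_k$. By (\ref{eq:top}) and (C1), each
$\Sigma'\in\cP_{k+1}$ meets exactly one $\Sigma\in\cP_k$, which we call its
parent. Then $K\cap\Sigma$ is the disjoint union of the sets $K\cap\Sigma'$ over
the children $\Sigma'$ of $\Sigma$. Give $\Sigma$ the mass $\mu(\Sigma)$ and the
position $y_\Sigma$. The measures
$\sum_{\Sigma\in\cP_k}\mu(\Sigma)\delta_{y_\Sigma}$ converge weakly to $\mu$. It
remains to build the trees $G_\Sigma$ for Lemma \ref{lem:tree}.

Fix $\Sigma\in\cP_k$. For a child $\Sigma'$ put
\[
J(\Sigma')=\sup\{j\ge0:\Sigma'\cap\Sigma_j\ne\emptyset\}.
\]
One child $\Sigma^*$ contains $y_\Sigma$, and $J(\Sigma^*)=\infty$. For any other
child $J(\Sigma')$ is finite, because the curves $\Sigma_j$ shrink to $y_\Sigma$.
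For such a child choose a point $z_{\Sigma'}\in\Sigma'\cap\Sigma_{J(\Sigma')}$.

The trunk of $G_\Sigma$ starts at $y_\Sigma$ with the whole mass $\mu(\Sigma)$.
It makes one round for each finite value $j$ of $J$, in increasing order. Round
$j$ is a closed polygon based at $y_\Sigma$ which visits the points
$z_{\Sigma'}$ with $J(\Sigma')=j$. By (C2) we may take its length to be at most
$2|\Sigma_j|$. Every visit to a point is a new vertex. At $z_{\Sigma'}$, a side
edge takes the mass $\mu(\Sigma')$ off the trunk to a leaf at $y_{\Sigma'}$.
After all rounds, a last edge carries the remaining mass $\mu(\Sigma^*)$ from
$y_\Sigma$ to a leaf at $y_{\Sigma^*}$.

During round $j$ the trunk still carries the mass of every child with $J>j$.
These children cover $K\cap\Sigma_{j+1}$, so the weight of the trunk is at least
$\mu(\Sigma_{j+1})$. The edge leading to the leaf of $\Sigma'$ has both ends in
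$\Sigma'$. Therefore
\[
\M_\alpha(G_\Sigma)\le2\sum_{j\ge0}\mu(\Sigma_{j+1})^\alpha|\Sigma_j|
+\sum_{\Sigma'\text{ child of }\Sigma}\mu(\Sigma')^\alpha|\Sigma'| .
\]
By (\ref{eq:chain}) and (\ref{eq:top}),
$\sum_{\Sigma\in\cP_k}\M_\alpha(G_\Sigma)\le3\cdot2^{-k}$. Lemma \ref{lem:tree}
now shows that $\mu\in\cD_\alpha$.
\end{proof}

When $\alpha>-1$, the base points $y_i$ can be eliminated. The argument is a
continuous form of the classical cycle lemma.

\begin{proposition}\label{prop:LC}
For all $\alpha\le0$ we have $\cL_\alpha(\mu)\le7\,\cC_\alpha(\mu)$. If
$-1<\alpha\le0$, then also
$\cC_\alpha(\mu)\le\frac{2^{-\alpha}}{1+\alpha}\,\cL_\alpha(\mu)$.
\end{proposition}

\begin{proof}
The first inequality follows from (\ref{eq:top}). For the second, let $\Gamma$
be a curve of length $\ell>0$. By (C2) there is a $2\ell$-periodic $1$-Lipschitz
map $\gamma$ of $[0,\infty)$ onto $\Gamma$. Push $\mu|_\Gamma$ forward to
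$[0,2\ell)$ by the Borel map $x\mapsto\min\gamma^{-1}(x)$, and extend the result
periodically to a locally finite measure $\tilde\mu$. The function
\[
t\longmapsto\tilde\mu([0,t))-\frac{\mu(\Gamma)}{2\ell}\,t
\]
is periodic and lower semicontinuous, so it attains its minimum at some $t_0$.
Put $y=\gamma(t_0)$. For $0<r\le\ell$,
\[
\theta_\mu(y,r)\ge\mu\big(\gamma([t_0,t_0+r])\big)\ge\tilde\mu([t_0,t_0+r))
\ge\frac{\mu(\Gamma)}{2\ell}\,r .
\]
Hence $\int_0^\ell\theta_\mu(y,r)^\alpha dr\le
\frac{2^{-\alpha}}{1+\alpha}\mu(\Gamma)^\alpha\ell$. We apply this to each curve
of positive length in a covering.
\end{proof}

We also record what membership in $\cD_\alpha$ says about the support alone.

\begin{definition}
For a closed set $K$ and $0<s\le1$, let $\cJ^s(K)=\inf\sum_i|\Gamma_i|^s$, the
infimum being over finite coverings of $K$ by curves. We call $K$
\textbf{short} if it is contained in a curve and $\cH^1(K)=0$.
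\end{definition}

By (C1), $\cJ^s(K)=0$ implies $\cH^s(K)=0$. For compact subsets of $\R$ the
converse also holds, since intervals are curves.

\begin{lemma}\label{lem:J}
\begin{enumerate}
\item $\cJ^1(K)=0$ if and only if $K$ is short.
\item If $\alpha\le0$, $s=\frac1{1-\alpha}$ and $\mu\in\cD_\alpha$, then
$\cJ^s(\spt\mu)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Finitely many curves can be joined into one by segments, so $\cJ^1(K)=0$
implies that $K$ is short. Conversely, by (C2) a short set $K$ lies on a path
$\gamma$ of finite length parametrized by arc length. By the area formula, the
compact set $\gamma^{-1}(K)$ has Lebesgue measure zero. Cover it by finitely many
closed intervals of small total length and take their images.

(2) By Theorem \ref{thm:content}, Lemma \ref{lem:merge} applies for every
$\epsilon>0$. Since $-\alpha s=1-s$, H\"older's inequality and (\ref{eq:top})
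give
\[
\sum_{\Sigma\in\cP}|\Sigma|^s
\le\Big(\sum_{\Sigma\in\cP}\mu(\Sigma)^\alpha|\Sigma|\Big)^s
\Big(\sum_{\Sigma\in\cP}\mu(\Sigma)\Big)^{1-s}\le(7\epsilon)^s.\qedhere
\]
\end{proof}

\subsection{The exact value and comparison with other dimensions}

\begin{definition}
For a probability measure $\mu$, we set
\begin{align*}
\dim_W(\mu)&=\inf_{\alpha<1}\Big\{\frac1{1-\alpha}:W_\alpha(\mu)<\infty\Big\},\\
\dim_C(\mu)&=\inf_{\alpha\le0}\Big\{\frac1{1-\alpha}:\cC_\alpha(\mu)=0\Big\}.
\end{align*}
\end{definition}

\begin{theorem}\label{thm:main}
Let $\mu$ be any probability measure on $\R^m$, and let $\alpha<1$. Then
\[
\mu\in\cD_\alpha\iff
\begin{cases}
W_\alpha(\mu)<\infty,&\text{if }0<\alpha<1,\\
\spt\mu\text{ is short},&\text{if }\alpha=0,\\
\cL_\alpha(\mu)=0,&\text{if }-1<\alpha<0,\\
\cC_\alpha(\mu)=0,&\text{if }\alpha\le-1.
\end{cases}
\]
Consequently, $\dim_T(\mu)=\dim_C(\mu)\le1$ if $\spt\mu$ is short, and
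$\dim_T(\mu)=\dim_W(\mu)\ge1$ otherwise.
\end{theorem}

\begin{proof}
The first case is Proposition \ref{prop:nec} together with Theorem
\ref{thm:energy}. The other cases follow from Theorem \ref{thm:content},
Proposition \ref{prop:LC} and Lemma \ref{lem:J}(1), since
$\cC_0(\mu)=\cL_0(\mu)=\cJ^1(\spt\mu)$.

If $\spt\mu$ is short, then $\mu\in\cD_0$. So the infimum defining $\dim_T(\mu)$
may be restricted to $\alpha\le0$, where Theorem \ref{thm:content} applies. If
$\spt\mu$ is not short, then for every $\alpha\le0$ we have
$\mu\notin\cD_\alpha$, and hence $W_\alpha(\mu)=\infty$ by Theorem
\ref{thm:energy}. The infima defining $\dim_T(\mu)$ and $\dim_W(\mu)$ then run
over the same set of positive exponents.
\end{proof}

To compare this with (\ref{eq:XV}), we recall the dimensions used in \cite{XV}.
A nested collection consists of generations $\{Q_i^n\}_{i\le N_n}$, $n\ge1$, each
formed by disjoint Borel sets with
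$C_1\sigma^n\le\diam Q_i^n\le C_2\sigma^n$, where $0<\sigma<1$. Each set after
the first generation lies in one set of the previous generation, its parent, and
each set has at least one child. The dimension of the collection is
$\lim\log N_n/\log\sigma^{-n}$, when the limit exists. Then $\dim_M(\mu)$ is the
infimum of these dimensions over the collections in which every generation has
full $\mu$-measure. For $\dim_U(\mu)$ one also requires, for some $\lambda>0$,
that $\mu(Q_i^n)\ge\lambda/N_n$ whenever $Q_i^n$ has a sibling.

The dimension $\dim_H(\mu)$ is the least Hausdorff dimension of a set of full
measure. It is at most the packing dimension $\dim_P(\mu)$, which is the
$\mu$-essential supremum of $\limsup_{r\to0}\log\mu(B(x,r))/\log r$; see
\cite[Chapter 10]{Falconer}. So the following corollary contains (\ref{eq:XV}).

\begin{corollary}\label{cor:bounds}
For every probability measure $\mu$,
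\[
\dim_T(\mu)\le\dim_W(\mu)\le\min\big\{\max\{\dim_M(\mu),1\},\ \dim_U(\mu)\big\}.
\]
Moreover, $\dim_T(\mu)\ge\dim_H(\spt\mu)$ if $\spt\mu$ is short, and
$\dim_T(\mu)\ge\dim_P(\mu)$ otherwise.
\end{corollary}

\begin{proof}
The first inequality is Theorem \ref{thm:energy}. Suppose a nested collection of
dimension less than $\frac1{1-\alpha}$ carries $\mu$. For $x\in Q_i^n$ we have
$Q_i^n\subseteq B(x,C_2\sigma^n)$, and hence
\[
W_\alpha(\mu)\le C+C\sum_n\sigma^n\sum_{i:\,\mu(Q_i^n)>0}\mu(Q_i^n)^\alpha .
\]
This is finite as soon as the inner sum is $O(N_n^{1-\alpha})$. For
$\alpha\ge0$, that bound is H\"older's inequality. For a collection as in the
definition of $\dim_U$, it holds for $\alpha<0$ too. Indeed, an only child has
the mass of its parent and $N_n$ is nondecreasing. By induction, every $Q_i^n$ of
positive mass has mass at least $\lambda'/N_n$, for some fixed $\lambda'>0$.

If $\spt\mu$ is short, the lower bound follows from Lemma \ref{lem:J}(2).
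Otherwise $\dim_T(\mu)=\dim_W(\mu)$. If $W_\alpha(\mu)<\infty$, then for
$\mu$-almost every $x$ and all $r\le1$,
\[
r\,\mu(B(x,r))^{\alpha-1}\le\int_0^1\mu(B(x,t))^{\alpha-1}\,dt<\infty .
\]
This gives $\dim_P(\mu)\le\frac1{1-\alpha}$.
\end{proof}

The next example shows that the case distinctions in Theorem \ref{thm:main} are
needed.

\begin{example}\label{ex:two}
Choose $I\subset\mathbb N$ such that $I(n):=\#(I\cap[1,n])$ satisfies
\begin{equation}\label{eq:I}
\liminf_{n\to\infty}\frac{I(n)}n=0,\qquad\sum_{n\in I}4^{I(n)-n}=\infty .
\end{equation}
It suffices to alternate long gaps with long runs of consecutive integers, since
$I(n)-n$ is constant on a run. Consider the random point
$\sum_{n\in I}4^{-n}\zeta_n$ of $\R^2$, with independent digits $\zeta_n$. Let
$\mu$ be its law when the digits are uniform on $\{0,1,2,3\}\times\{0\}$. Let
$\nu$ be its law when they are uniform on $\{0,3\}^2$.

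Each of the two measures is a sum of $4^{I(n)}$ pieces of equal mass, carried by
different closed grid squares of side $4^{-n}$. So both give to $B(x,4^{-n})$ a
mass at most $16\cdot4^{-I(n)}$ for every $x$, and at least $4^{-I(n)-1}$ for $x$
in the support. For both measures, therefore, $W_\alpha$ is finite exactly when
$\alpha>0$. Nevertheless,
\[
\dim_T(\mu)=\tfrac12\qquad\text{and}\qquad\dim_T(\nu)=1 .
\]

Indeed, $\spt\mu$ is covered by $4^{I(n)}$ segments of length $4^{-n}$ and mass
at least $4^{-I(n)}$. So $\cL_\alpha(\mu)\le\inf_n4^{(1-\alpha)I(n)-n}=0$ for
every $\alpha\le0$, and $\mu\in\cD_\alpha$ for all $\alpha>-1$. On the other hand,
for every $y$ and $\ell>0$, (\ref{eq:I}) gives
\[
\int_0^\ell\theta_\mu(y,r)^{-1}\,dr\ge\int_0^\ell\mu(B(y,r))^{-1}\,dr=\infty .
\]
As $\spt\mu$ is infinite, $\cC_{-1}(\mu)=\infty$ and $\mu\notin\cD_{-1}$. Thus
the energy criterion fails at $\alpha=0$, and the criterion $\cL_\alpha=0$ fails
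at $\alpha=-1$.

For $\nu$ we use Jones's theorem \cite{Jones}: if $K\subset\R^2$ lies on a curve,
then $\sum_Q\omega(Q)^2/l(Q)<\infty$. Here $Q$ runs over the dyadic squares,
$l(Q)$ is the side of $Q$, and $\omega(Q)$ is the width of the thinnest strip
containing $K\cap3Q$. Take $K=\spt\nu$. For $n\in I$, each of the $4^{I(n)-1}$
squares of side $4^{1-n}$ in the construction contains four points of $K$ which
form a square of side $3\cdot4^{-n}$. So $\omega(Q)\ge\frac34l(Q)$ for these
squares, and the sum diverges by (\ref{eq:I}). Hence $K$ is not short, and
$\dim_T(\nu)=\dim_W(\nu)=1$.
\end{example}

\subsection{Self-similar measures}

Let $S_1,\dots,S_N$, $N\ge2$, be similarities of $\R^m$ with ratios
$r_i\in(0,1)$ and attractor $K$. We assume the open set condition: for some
nonempty open set $U$, the sets $S_iU$ are disjoint subsets of $U$. Let $p_i>0$
with $\sum p_i=1$, and let $\mu=\sum_ip_i(S_i)_\#\mu$ be the self-similar
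probability measure. The function $P(\alpha)=\sum_ip_i^\alpha r_i$ decreases
strictly from $\infty$ to $P(1)<1$ on $(-\infty,1]$. So $P(\alpha_*)=1$ for a
unique $\alpha_*<1$. When $\alpha_*>0$, this is an instance of the equation of
Graf and Luschgy \cite{GL} for quantization dimensions.

\begin{theorem}\label{thm:ss}
Whatever the sign of $\alpha_*$, we have $\dim_T(\mu)=\frac1{1-\alpha_*}$.
\end{theorem}

\begin{proof}
For a word $v$ in the letters $1,\dots,N$, write $S_v$, $p_v$ and $r_v$ for the
corresponding composition and products. Recall that $\mu$ is the image of the
Bernoulli measure with weights $p_i$ under the coding map. If $x\in S_vK$ and
$r\ge r_v\diam K$, then $\mu(B(x,r))\ge p_v$. Hence
\[
W_\alpha(\mu)\le C\sum_vp_v^\alpha r_v=C\sum_{n\ge0}P(\alpha)^n,
\]
and $\mu\in\cD_\alpha$ for $\alpha>\alpha_*$ by Theorem \ref{thm:energy}.

Now let $\alpha<\alpha_*$, so that $P(\alpha)>1$. By Schief's theorem
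\cite{Schief}, $U$ can be chosen to meet $K$. Choose a word $u$ with
$S_uK\subset U$, and $\delta\in(0,1)$ with
$\delta<\dist(S_uK,\R^m\setminus U)$. Since $K\subseteq\overline U$, the set
$S_vU$ misses $S_{v'}K$ for every other word $v'$ of the same length as $v$.
Therefore
\begin{equation}\label{eq:ss}
\mu(S_vU)\le p_v,\qquad\text{and}\qquad
B(x,\delta r_v)\subset S_vU\ \text{ for }x\in S_{vu}K .
\end{equation}

Case 1: $\alpha>0$. By (\ref{eq:ss}), for every $n$,
\[
W_\alpha(\mu)\ge\sum_{|v|=n}p_{vu}\cdot\delta r_v\,p_v^{\alpha-1}
=\delta p_uP(\alpha)^n .
\]
So $W_\alpha(\mu)=\infty$ and $\mu\notin\cD_\alpha$.

Case 2: $\alpha\le0$. Choose $n\ge1$ with $Z:=p_u^\alpha r_uP(\alpha)^n\ge1$.
Call the words $uw$ with $|w|=n$ \emph{blocks}. Let $\nu$ be the self-similar
probability measure of the maps $S_{uw}$ with weights $p_{uw}^\alpha r_{uw}/Z$.
Its support lies in $K$. If $v$ is a concatenation of blocks, then as in
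(\ref{eq:ss}), $\nu(S_vU)$ is at most the product of their weights. In
particular $\nu(S_vU)\le p_v^\alpha r_v$. Every $x\in\spt\nu$ is coded by a
sequence of blocks, and $x\in S_{vu}K\subset S_vU$ for each initial string $v$
of these blocks. It follows that $\nu$ has no atoms.

We claim that $\nu(\Gamma)\le C\mu(\Gamma)^\alpha|\Gamma|$ for every curve
$\Gamma$. This is clear if $|\Gamma|=0$, if $|\Gamma|>\delta$, or if $\Gamma$
misses $\spt\nu$. Otherwise take $x\in\Gamma\cap\spt\nu$. Let $v$ be the longest
initial string of blocks of a code of $x$, possibly empty, with
$\delta r_v\ge|\Gamma|$. Then $r_v\le C|\Gamma|$. By (\ref{eq:ss}),
$\Gamma\subset S_vU$ and $\mu(\Gamma)\le p_v$. So
$\nu(\Gamma)\le p_v^\alpha r_v\le C\mu(\Gamma)^\alpha|\Gamma|$, as claimed.

Summing over a covering of $K$ gives $\cL_\alpha(\mu)\ge1/C$. By Proposition
\ref{prop:LC} and Theorem \ref{thm:content}, $\mu\notin\cD_\alpha$.
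\end{proof}

\begin{example}\label{ex:cantor}
Let $\mu_p$ be the measure on the middle third Cantor set with weights $p$ and
$1-p$. Then
\[
\dim_T(\mu_p)=\frac1{1-\alpha_*},\qquad p^{\alpha_*}+(1-p)^{\alpha_*}=3 .
\]
For $p=\frac12$ this is the value $\frac{\ln2}{\ln3}$ found in \cite{XV}. For
$p\ne\frac12$, strict convexity gives $p^\alpha+(1-p)^\alpha>2^{1-\alpha}$ when
$\alpha<0$. Hence
\[
\dim_M(\mu_p)\le\frac{\ln2}{\ln3}<\dim_T(\mu_p)<1 .
\]
As $p\to0$ we have $\alpha_*\to0$, and so $\dim_T(\mu_p)\to1$.
\end{example}

\section{The dimensional distance between two measures}

\subsection{The value of the distance}

Following \cite{XV}, let
$\cS_\alpha=\{\Lambda(\mu'-\nu'):\Lambda\ge0,\ \mu',\nu'\in\cD_\alpha\}$. The
dimensional distance between probability measures $\mu$ and $\nu$ is
\[
D(\mu,\nu)=\inf_{\alpha<1}\Big\{\frac1{1-\alpha}:\mu-\nu\in\cS_\alpha\Big\}.
\]
The next theorem determines $D$. It shows that for $\alpha\le0$ only the support
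of $\mu-\nu$ matters.

\begin{theorem}\label{thm:S}
Let $\mu\ne\nu$ be probability measures on $\R^m$, and let $K=\spt|\mu-\nu|$.
\begin{enumerate}
\item For $0<\alpha<1$, we have $\mu-\nu\in\cS_\alpha$ if and only if
$W_\alpha(|\mu-\nu|)<\infty$.
\item For $\alpha\le0$ and $s=\frac1{1-\alpha}$, we have $\mu-\nu\in\cS_\alpha$
if and only if $\cJ^s(K)=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mu-\nu=\xi^+-\xi^-$ be the Jordan decomposition. The measures $\xi^\pm$
have the same positive mass.

(1) By Theorem \ref{thm:energy}, Proposition \ref{prop:nec} and scaling, a
measure dominated by a measure of finite energy has finite energy. If
$\mu-\nu=\Lambda(\mu'-\nu')$ with $\mu',\nu'\in\cD_\alpha$, then
$|\mu-\nu|\le\Lambda(\mu'+\nu')$, and the right side has finite energy by
(\ref{eq:sub}). Conversely, if $|\mu-\nu|$ has finite energy, then so do
$\xi^\pm$. Their normalizations then lie in $\cD_\alpha$.

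(2) If $\mu-\nu=\Lambda(\mu'-\nu')$ with $\mu',\nu'\in\cD_\alpha$, then
$K\subseteq\spt\mu'\cup\spt\nu'$. So $\cJ^s(K)=0$ by Lemma \ref{lem:J}(2).

Conversely, for each $k\ge1$ cover $K$ by finitely many curves $\Gamma_{k,i}$,
each meeting $K$, with $\sum_i|\Gamma_{k,i}|^s\le2^{-k}$. Choose
$y_{k,i}\in K\cap\Gamma_{k,i}$, and put
\[
\tau=\sum_{k,i}|\Gamma_{k,i}|^s\,\delta_{y_{k,i}},\qquad
\mu^\pm=c\,(\xi^\pm+\tau),
\]
where $c>0$ makes both $\mu^\pm$ probability measures. Their supports lie in $K$,
and $\theta_{\mu^\pm}(y_{k,i},r)\ge c|\Gamma_{k,i}|^s$ for all $r$. Since
$1+\alpha s=s$,
\[
\cC_\alpha(\mu^\pm)\le c^\alpha\sum_i|\Gamma_{k,i}|^s\le c^\alpha2^{-k}
\quad\text{for every }k .
\]
By Theorem \ref{thm:content}, $\mu^\pm\in\cD_\alpha$. Finally,
$\mu-\nu=c^{-1}(\mu^+-\mu^-)$.
\end{proof}

\begin{corollary}\label{cor:line}
If $\mu\ne\nu$ are compactly supported probability measures on $\R$, then
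\[
D(\mu,\nu)=\dim_H\big(\spt|\mu-\nu|\big).
\]
\end{corollary}

\begin{proof}
Corollary \ref{cor:bounds}, applied with dyadic intervals, gives
$\mu,\nu\in\cD_\alpha$ for all $\alpha>0$. So $D(\mu,\nu)\le1$. For $s\le1$ and
compact $K\subset\R$, the conditions $\cJ^s(K)=0$ and $\cH^s(K)=0$ are
equivalent. Now apply Theorem \ref{thm:S}(2).
\end{proof}

\subsection{The distance to an atomic measure}

\begin{theorem}\label{thm:atomic}
For any probability measure $\mu$ and any atomic probability measure $\ba$ on
$\R^m$,
\[
\dim_H(\mu)\le D(\mu,\ba)\le\min\{\dim_M(\mu),\dim_T(\mu)\}.
\]
If $\spt\mu$ is not short, in particular if $\dim_T(\mu)>1$, then
$D(\mu,\ba)=\dim_T(\mu)$.
\end{theorem}

\begin{proof}
For every $\alpha<1$ we have $W_\alpha(\ba)<\infty$ and $\ba\in\cD_\alpha$. Hence
$D(\mu,\ba)\le\dim_T(\mu)$.

Suppose $\mu-\ba\in\cS_\alpha$. Then $\mu\le\ba+\Lambda\mu'$ for some
$\mu'\in\cD_\alpha$. By Corollary \ref{cor:bounds},
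$\dim_H(\mu)\le\dim_H(\mu')\le\frac1{1-\alpha}$, which proves the lower bound. If
$\spt\mu$ is not short, then neither is $\spt\mu'$, and so $\alpha>0$. As in the
proof of Theorem \ref{thm:S}(1), the domination then gives
$W_\alpha(\mu)<\infty$, that is, $\mu\in\cD_\alpha$. This proves the last
assertion.

Finally, let $\{Q_i^n\}$ be a nested collection carrying $\mu$, of dimension less
than $\frac1{1-\alpha}$. The bounded set $F=\bigcap_n\bigcup_iQ_i^n$ has full
$\mu$-measure. In each nonempty set $Q_i^n\cap F$ place an atom of mass
$1/(n^2N_n)$, and let $\tau$ be the sum of these atoms. Then $\tau$ is a finite
measure concentrated on $F$, and $\tau(B(x,C_2\sigma^n))\ge1/(n^2N_n)$ for
$x\in F$. So both $W_\alpha(\tau)$ and $W_\alpha(\mu+\tau)$ are at most
\[
C+C\sum_n\sigma^n(n^2N_n)^{1-\alpha}<\infty .
\]
By (\ref{eq:sub}), $W_\alpha(\ba+\tau)$ is finite too. Theorem \ref{thm:energy}
gives $\mu-\ba=(\mu+\tau)-(\ba+\tau)\in\cS_\alpha$. Thus
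$D(\mu,\ba)\le\dim_M(\mu)$.
\end{proof}

\begin{remark}
The identity $D(\mu,\ba)=\dim_T(\mu)$ is stated for all $\mu$ in
\cite[section 4]{XV}. The argument there passes from $\mu-\ba\in\cS_\alpha$ to
$\mu\in\cD_\alpha$. This step can fail for negative $\alpha$, because adding mass
to a measure can then make it cheaper to supply. For the measures of Example
\ref{ex:cantor} with $p\ne\frac12$, Corollary \ref{cor:line} gives
\[
D(\mu_p,\ba)=\frac{\ln2}{\ln3}<\dim_T(\mu_p).
\]
So below dimension $1$ the two quantities carry different information. The
distance to an atomic measure depends only on the support of $\mu$, while the
transport dimension also depends on how the mass is spread over it.
\end{remark}

\end{document}
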